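\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{\LARGE \bf Beacon-referenced Cyclic Pursuit\\ through Inscribed Polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of Galloway and Dey's characterization of the relative equilibria of planar beacon-referenced cyclic pursuit. As in their work, the agents have unit speed, a common gain and a common bearing offset to the beacon, and give positive weight to both beacon and neighbor. A relative equilibrium is an inscribed polygon turning about the beacon, and the feedback law imposes one scalar equation on each side, the same for both directions of travel. Their stability criterion for the Type~1 and Type~2 equilibria of two agents is also recovered, without computing a determinant.
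\end{abstract}

\section{Introduction}

Cyclic pursuit can organize a group of vehicles into a circling formation \cite{MBF,GJK}. Galloway and Dey \cite{GD15} showed how to fix the center and radius of the circle, by having each agent combine constant bearing (CB) pursuit \cite{WJK} of a neighbor with attention to a beacon. Their main result \cite[Proposition~4.1]{GD15} says that all relative equilibria are circling equilibria, decides when one exists, and gives its shape. It reappears in \cite[Theorem~2]{GD18} with a corrected radius formula. These are the only proofs we know, and they follow the same route. They set $5n$ constrained differential equations to zero, exclude a spurious family of solutions, carry an auxiliary quantity around the cycle, impose the constraints, and finally reduce clockwise motion to counter-clockwise motion.

In this paper we prove the full result, under the same assumptions, without those differential equations. A motion of constant shape is a rotation about the beacon, so the agents are the vertices of an inscribed polygon. We take its radius and central angles as the unknowns. This leaves a single closure condition and a single equation for each agent, from which the direction of travel cancels. Each step is an equivalence, so necessity and sufficiency are proved together. We also reprove the other proposition of \cite{GD15}, on the stability of two-agent equilibria, replacing its $7\times7$ determinant by a scalar linear equation for each agent.

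Several ingredients come from earlier work. Justh and Krishnaprasad \cite{JK} determined the possible relative equilibria of unit-speed particles from symmetry alone, and our first step is the version of their observation with a fixed center. The link between bearings and central angles appears as a consequence in \cite[Remark~4.3]{GD15}, whereas we start from it. Our last step, solving an equality of sines by a choice of signs, is the same as in \cite{GD15}. In the stability analysis, the separation of the constraint eigenvalues follows \cite{MBF,GD15}, and the use of a common mode and a difference mode is akin to the circulant decompositions in \cite{MBF,GD18}. The only outside result used in the proofs is the Routh--Hurwitz test for a cubic.

\section{Modeling the agents}

\subsection{Equations of motion}

We identify the plane with $\mathbb C$, write $j=\sqrt{-1}$, and place the beacon at the origin. There are $n\ge2$ agents, indexed modulo $n$. Agent $i$ has position $r_i$, unit velocity $x_i$ and steering control $u_i\in\mathbb R$, with
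\begin{equation}\label{model}
\dot r_i=x_i,\qquad \dot x_i=ju_ix_i .
\end{equation}
Only states with $r_i\ne0$ and $r_{i+1}\ne r_i$ for all $i$ are admitted, so that bearings are defined.

\subsection{Shape variables}

The distances $\rho_i,\rho_{ib}>0$ and the angles $\kappa_i,\theta_i,\kappa_{ib}$ (modulo $2\pi$) of \cite{GD15} are defined by
\begin{equation}\label{shape}
r_{i+1}-r_i=\rho_ie^{j\kappa_i}x_i=-\rho_ie^{j\theta_{i+1}}x_{i+1},
\qquad
-r_i=\rho_{ib}e^{j\kappa_{ib}}x_i .
\end{equation}
They determine, and are determined by, the ratios $x_i/x_1$ and $r_i/x_1$. Thus they record the state up to rotation about the beacon. A \emph{relative equilibrium} is a motion along which they are constant. It is a \emph{circling equilibrium} if all agents travel in the same direction on one circle centered at the beacon.

\begin{remark}
This is the same notion of equilibrium as in \cite{GD15}. There the differential equations obeyed by the shape variables are studied subject to
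\[
\prod_{i=1}^n\bigl(-e^{j(\kappa_i-\theta_{i+1})}\bigr)=1,
\qquad
\rho_i=\rho_{ib}e^{j(\kappa_{ib}-\kappa_i)}+\rho_{i+1,b}e^{j(\kappa_{i+1,b}-\theta_{i+1})},
\]
and these constraints say exactly that the variables come from a state. Indeed, \eqref{shape} forces $x_{i+1}=-e^{j(\kappa_i-\theta_{i+1})}x_i$ and $r_i=-\rho_{ib}e^{j\kappa_{ib}}x_i$. The first constraint says that this recursion closes. The second, multiplied by $e^{j\kappa_i}x_i$, is the remaining relation $\rho_ie^{j\kappa_i}x_i=r_{i+1}-r_i$.
\end{remark}

\section{The beacon-referenced pursuit law}

Fix a gain $\mu>0$, a weight $\lambda\in(0,1)$, and real bearing offsets $\alpha_0,\alpha_1,\dots,\alpha_n$. Let $\beta_i=\arg(r_{i+1}-r_i)$ be the direction of the baseline from agent $i$ to its neighbor. Under its assumptions (A1)--(A3), the feedback law of \cite{GD15} is
\begin{equation}\label{law}
u_i=\lambda\mu\sin(\kappa_{ib}-\alpha_0)
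+(1-\lambda)\bigl[\mu\sin(\kappa_i-\alpha_i)+\dot\beta_i\bigr],
\end{equation}
where
\begin{equation}\label{baseline}
\dot\beta_i=\operatorname{Im}\frac{x_{i+1}-x_i}{r_{i+1}-r_i}
=\frac{\sin\kappa_i+\sin\theta_{i+1}}{\rho_i}.
\end{equation}
In particular, $u_i$ depends only on the shape.

\section{Relative equilibria}

At a relative equilibrium the ratios $r_i/x_1$ and $x_i/x_1$ are constant, so all the $r_i$ and $x_i$ rotate at the constant rate $\omega=u_1$. By \eqref{model},
\begin{equation}\label{rigid}
x_i=j\omega r_i,\qquad u_i=\omega,\qquad i=1,\dots,n.
\end{equation}
Conversely, if a state satisfies \eqref{rigid}, then rotating it at rate $\omega$ solves \eqref{model} and \eqref{law}. We therefore have only to solve \eqref{rigid}.

Since $|x_i|=1$, the first equation puts all agents on one circle, of radius $R=1/|\omega|$, traveling in the direction $s=\operatorname{sign}\omega$. Let $2\eta_i$, with $0<\eta_i<\pi$, be the \emph{counter-clockwise} angle from $r_i$ to $r_{i+1}$, whatever the value of $s$. We regard $\eta_i$ modulo $2\pi$. Up to rotation, the solutions of the first equation are then given by a sign $s$ and an inscribed polygon, that is, by any $R,\eta_1,\dots,\eta_n$ with
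\begin{equation}\label{polygon}
R>0,\qquad \sin\eta_i>0\quad(i=1,\dots,n),\qquad \sum_{i=1}^n\eta_i\in\pi\mathbb Z .
\end{equation}

For such a state $jr_i=sRx_i$, and so
\[
-r_i=R\,js\,x_i,\qquad
r_{i+1}-r_i=(e^{2j\eta_i}-1)\,r_i=(2R\sin\eta_i)\,se^{j\eta_i}x_i .
\]
Comparison with \eqref{shape} gives
\begin{equation}\label{chord}
\rho_{ib}=R,\qquad e^{j\kappa_{ib}}=js,\qquad
\rho_i=2R\sin\eta_i,\qquad e^{j\kappa_i}=se^{j\eta_i}.
\end{equation}
Also $\dot\beta_i=\omega=s/R$, by \eqref{baseline}. Substitute these values in \eqref{law}. Every term of the second equation $u_i=\omega$ carries the factor $s$, and on cancelling it we obtain
\begin{equation}\label{balance}
\frac{\lambda}{\mu R}=\lambda\cos\alpha_0+(1-\lambda)\sin(\eta_i-\alpha_i),
\qquad i=1,\dots,n.
\end{equation}
Thus the relative equilibria are the solutions of \eqref{polygon} and \eqref{balance}, each traversed in either direction. Listing them gives the main result.

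\begin{proposition}[Galloway and Dey]\label{main}
Consider the system \eqref{model}, \eqref{law} with $n\ge2$, $\mu>0$ and $0<\lambda<1$. For $\sigma\in\{-1,1\}^n$, let $M$ denote the number of indices with $\sigma_i=1$.
\begin{itemize}
\item[(a)] Every relative equilibrium is a circling equilibrium.
\item[(b)] The circling equilibria are exactly those obtained as follows. Choose $s=\pm1$, and choose $\sigma\in\{-1,1\}^n$, $m\in\mathbb Z$ and $\alpha^*\in\mathbb R$ satisfying
\begin{gather}
(2M-n)\alpha^*=(m+M-n)\pi-\sum_{i=1}^n\alpha_i, \label{closure}\\
\lambda\cos\alpha_0+(1-\lambda)\sin\alpha^*>0,\qquad
\sin(\alpha^*+\sigma_i\alpha_i)>0\quad(i=1,\dots,n). \label{positive}
\end{gather}
The polygon is given by
\begin{equation}\label{solution}
R=\frac{\lambda}{\mu\lambda\cos\alpha_0+\mu(1-\lambda)\sin\alpha^*},
\qquad
\eta_i=\frac{(1-\sigma_i)\pi}{2}+\sigma_i\alpha^*+\alpha_i,
\end{equation}
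and the shape variables by
\[
\kappa_{ib}=\frac{s\pi}{2},\quad
\kappa_i=\eta_i+\frac{(1-s)\pi}{2},\quad
\rho_{ib}=R,\quad
\rho_i=2\rho_{ib}\sin\kappa_{ib}\sin\kappa_i .
\]
\item[(c)] If $\sin(\sum_{i=1}^n\alpha_i)\ne0$, a circling equilibrium exists if and only if there are $m\in\mathbb Z$ and $\sigma\in\{-1,1\}^n$, with $2M-n\ne0$, such that \eqref{positive} holds for
\[
\alpha^*=\frac{(m+M-n)\pi-\sum_{i=1}^n\alpha_i}{2M-n}.
\]
\end{itemize}
\end{proposition}

\begin{proof}
Part (a) was read off from \eqref{rigid}. Equation \eqref{balance} says that the numbers $\sin(\eta_i-\alpha_i)$ have a common value $\sin\alpha^*$, and that $R$ is as in \eqref{solution}. The sines have this value exactly when each $\eta_i-\alpha_i$ is $\alpha^*$ or $\pi-\alpha^*$ modulo $2\pi$, that is, when $\eta_i$ is as in \eqref{solution} for some sign $\sigma_i$. For these angles,
\[
\sin\eta_i=\sin(\alpha^*+\sigma_i\alpha_i),\qquad
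\sum_{i=1}^n\eta_i=(n-M)\pi+(2M-n)\alpha^*+\sum_{i=1}^n\alpha_i .
\]
Hence \eqref{polygon} is precisely \eqref{positive} together with \eqref{closure} for some integer $m$. With \eqref{chord}, this proves (b). If $\sin(\sum\alpha_i)\neq0$, the right side of \eqref{closure} is nonzero, so $2M-n\ne0$ and we may divide by it. This proves (c).
\end{proof}

\begin{remark}
In \cite{GD15,GD18} the clockwise equilibria are labeled by $\hat\alpha=\alpha^*+\pi$, which solves \eqref{closure} with $m+2M-n$ in place of $m$. For $s=-1$ we have $\kappa_i=(1-\sigma_i)\pi/2+\sigma_i\hat\alpha+\alpha_i$ and $\sin\alpha^*=\sin\kappa_{ib}\sin\hat\alpha$, so the formulas in (b) are those of \cite[Theorem~2]{GD18}. The numerator $\lambda$ of $R$ is missing from \cite[Proposition~4.1]{GD15} and was restored in \cite{GD18}.
\end{remark}

\begin{remark}
Part (b) includes the degenerate case $2M=n$, which requires $\sum\alpha_i\in\pi\mathbb Z$. Then \eqref{closure} does not restrict $\alpha^*$, and the admissible values form the open, possibly empty, set defined by \eqref{positive}.
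\end{remark}

\section{Stability of the two-agent system}

\subsection{Circling equilibria for two agents}

Let $n=2$ and $\alpha^\pm=(\alpha_1\pm\alpha_2)/2$. As in \cite{GD15}, we consider the equilibria with $\sigma_1=\sigma_2$. By \eqref{closure}, there are no others when $\sin(\alpha_1+\alpha_2)\ne0$. Replacing $(\sigma,\alpha^*)$ by $(-\sigma,\pi-\alpha^*)$ leaves the polygon unchanged, so we may take $\sigma=(1,1)$. Then $\alpha^*=m\pi/2-\alpha^+$, and \eqref{positive} requires $\sin(m\pi/2\pm\alpha^-)>0$ for both signs. Hence $m$ is odd, and $\epsilon=\sin(m\pi/2)$ is the sign of $\cos\alpha^-$. The equilibrium is of \emph{Type~1} if $\epsilon=1$ and of \emph{Type~2} if $\epsilon=-1$. Since $\cos\alpha^*=\epsilon\sin\alpha^+$, the slopes of the two sine terms of \eqref{law} at the equilibrium are
\begin{equation}\label{slopes}
\begin{aligned}
a&=\lambda\mu\cos(\kappa_{ib}-\alpha_0)=s\lambda\mu\sin\alpha_0,\\
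c&=(1-\lambda)\mu\cos(\kappa_i-\alpha_i)=s\epsilon(1-\lambda)\mu\sin\alpha^+ .
\end{aligned}
\end{equation}
They are the same for both agents.

\subsection{Linearization}

Let $\psi_i=\arg r_i$ and $\phi_i=\arg x_i$, so that $\kappa_{ib}=\psi_i+\pi-\phi_i$ and $\kappa_i=\beta_i-\phi_i$. Since $\dot r_i/r_i=-e^{-j\kappa_{ib}}/\rho_{ib}$, the equations of motion are
\[
\dot\rho_{ib}=-\cos\kappa_{ib},\qquad
\dot\psi_i=\frac{\sin\kappa_{ib}}{\rho_{ib}},\qquad
\dot\phi_i=u_i .
\]
In a frame rotating at rate $\omega$, the equilibrium is a rest point of this six-dimensional system. Write $\delta$ for first variations there, and put $q_i=\delta\psi_i$. The first two equations linearize to $\delta\dot\rho_{ib}=s\,\delta\kappa_{ib}$ and $\dot q_i=-s\,\delta\rho_{ib}/R^2$. Therefore
\[
\delta\rho_{ib}=-sR^2\dot q_i,\qquad
\delta\kappa_{ib}=-R^2\ddot q_i,\qquad
\delta\phi_i=q_i+R^2\ddot q_i,
\]
and the two triples $(q_i,\dot q_i,\ddot q_i)$ are coordinates for the linearized system. As $\beta_2=\beta_1+\pi$, both baselines have the same variation $\delta\beta$. The third equation linearizes to
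\[
\delta\dot\phi_i=a\,\delta\kappa_{ib}+c\,(\delta\beta-\delta\phi_i)+(1-\lambda)\,\delta\dot\beta ,
\]
which is
\begin{equation}\label{third}
\dddot q_i+(a+c)\ddot q_i+\omega^2\dot q_i+c\,\omega^2q_i
=\omega^2\bigl[c\,\delta\beta+(1-\lambda)\,\delta\dot\beta\bigr].
\end{equation}

The right side does not depend on $i$, so $q_1-q_2$ satisfies the homogeneous equation. Hence the subspace $V$ on which the two triples agree is invariant, and the characteristic polynomial on the quotient by $V$ is
\[
P_3(z)=z^3+(a+c)z^2+\omega^2z+c\,\omega^2 .
\]
On $V$, both positions undergo the same dilation and the same rotation $q=q_1=q_2$ about the beacon. The baseline therefore turns by $\delta\beta=q$, and \eqref{third} has characteristic polynomial $zP_2(z)$, where
\[
P_2(z)=z^2+(a+c)z+\lambda\omega^2 .
\]
The factor $z$ belongs to the constant solutions $q_1=q_2$. These are the rotations about the beacon, which disappear on passing to shapes. Thus the linearization on the five-dimensional shape space has characteristic polynomial $P_2P_3$.

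The Jacobian in \cite{GD15} is that of a larger system, in seven variables. With $\rho=\rho_1=\rho_2$ and $\theta_i=\kappa_i$, differentiating \eqref{shape} gives
\begin{equation}\label{seven}
\begin{aligned}
\dot\rho&=-\cos\kappa_1-\cos\kappa_2, &\qquad \dot\kappa_i&=\gamma-u_i,\\
\dot\rho_{ib}&=-\cos\kappa_{ib}, & \dot\kappa_{ib}&=\frac{\sin\kappa_{ib}}{\rho_{ib}}-u_i,
\end{aligned}
\end{equation}
where $\gamma=(\sin\kappa_1+\sin\kappa_2)/\rho$ is the baseline rate \eqref{baseline}. The shape space is the zero set of
\[
G=\rho-\rho_{1b}e^{j(\kappa_{1b}-\kappa_1)}-\rho_{2b}e^{j(\kappa_{2b}-\kappa_2)} .
\]

\begin{proposition}[Galloway and Dey]\label{stability}
At a two-agent circling equilibrium of Type~1 or Type~2, the Jacobian of \eqref{seven} has characteristic polynomial $(z^2+\omega^2)P_2(z)P_3(z)$. The eigenvalues $\pm j\omega$ come from the constraint $G=0$. The other five all have negative real part if and only if
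\[
s\sin\alpha_0>0\qquad\text{and}\qquad s\epsilon\sin\alpha^+>0 .
\]
\end{proposition}

\begin{proof}
Give agent $i$ its own fixed beacon $p_i$, so that $p_i-r_i=\rho_{ib}e^{j\kappa_{ib}}x_i$. The seven variables are then unconstrained, and they still obey \eqref{seven}, because the equations in its second row involve only one agent and one fixed point. From $x_1=e^{j(\beta_1-\kappa_1)}$ and $x_2=-e^{j(\beta_1-\kappa_2)}$ we get $G=e^{-j\beta_1}(p_2-p_1)$. Hence $\dot G=-j\gamma G$.

At the equilibrium $G=0$ and $\gamma=\omega$, so $\delta\dot G=-j\omega\,\delta G$. The differential of $G$ has real rank two, as one sees by varying $\rho_{1b}$ and $\kappa_{1b}$. Its kernel is the tangent space of the shape space, which contributes $P_2P_3$, and the quotient by this kernel contributes $z^2+\omega^2$.

By the Routh--Hurwitz test, a real cubic $z^3+k_2z^2+k_1z+k_0$ has all its roots in the open left half-plane if and only if $k_2>0$, $k_0>0$ and $k_2k_1>k_0$. For $P_3$ this means $a>0$ and $c>0$. In that case the quadratic $P_2$ has positive coefficients, so its roots lie in the same half-plane. Now apply \eqref{slopes}.
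\end{proof}

\begin{remark}
The four choices of $(s,\epsilon)$ give the four cases of \cite[Proposition~5.1]{GD15}. In Table~1 of that paper the stability entries of the two Type~2 columns are interchanged; Proposition~\ref{stability} confirms the version in the proposition.
\end{remark}

\section{Conclusion}

The relative equilibria of beacon-referenced cyclic pursuit are the inscribed polygons satisfying \eqref{balance}, and the existence theorem of \cite{GD15} is the list of solutions of that equation. For two agents, the same polar description factors the characteristic polynomial, for both types and both directions at once. We have not treated stability for $n>2$; conditions for the case of equal offsets $\alpha_1=\dots=\alpha_n$ are given in \cite{GD18}.

\end{document}
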